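\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\sq}[1]{\mathbf{#1}\mathbf{#1}^T}
\newcommand{\sqi}[2]{\mathbf{#1}_{#2}\mathbf{#1}_{#2}^T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\rank}{rank}
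\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{trace}

\title{Counting CP factorizations beyond triangle free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A CP factorization of a matrix $A$ is a factorization $A=BB^T$ with $B$
nonnegative. Shaked-Monderer proved that an irreducible completely positive matrix
with a triangle free graph has a unique CP factorization if and only if it has a
unique minimal one, if and only if its comparison matrix is singular. We characterize
uniqueness, by an explicit system of linear inequalities, for all graphs with no
induced diamond and no $K_5$. When no edge lies in two triangles we find the exact
number of minimal CP factorizations. In the triangle free case, with $n$ vertices,
$m\ge n$ edges and a nonsingular comparison matrix, they form a sphere of dimension
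$m-n$. We also determine the largest subgraph-closed class of graphs for which the two
kinds of uniqueness coincide. Finally, answering a question of Shaked-Monderer, we
show that for every $n\ge6$ some interior point of the cone of $n\times n$ completely
positive matrices has a unique minimal CP factorization.
\end{abstract}

\section{Introduction}
A \emph{CP factorization} of an $n\times n$ matrix $A$ is a factorization $A=BB^T$ in
which $B$ is entrywise nonnegative. The matrices that have one are called
\emph{completely positive}, and they form a convex cone $\cp_n$. The least possible
number of columns of $B$ is the \emph{cp-rank} $\cpr A$, and the factorizations that
attain it are \emph{minimal}. We study when $A$ determines its CP factorization, and
how many minimal CP factorizations it has. These questions bear on the geometry of
$\cp_n$: for instance, a matrix with only one CP factorization lies in a polyhedral
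face \cite{Shaked2020}. For background on complete positivity see \cite{BS2003}.

Most known results concern matrices with a sparse graph. Zhang and Li \cite{ZL2000}
counted the minimal CP factorizations when the graph is a cycle, and Dickinson and
D\"ur \cite{DD2012} treated trees and unicyclic graphs. Uniqueness for matrices of
least possible rank with a chordal graph was proved in \cite{Shaked2013}, and matrices
on the boundary of $\cp_5$ were studied in \cite{SBJS2013,PS2021}. The closest result
to ours is the main theorem of Shaked-Monderer \cite[Theorem 4.1]{Shaked2020}. It says
that for an irreducible completely positive $A$ of order at least $2$ with a triangle
free graph, three properties are equivalent: the comparison matrix $M(A)$ is singular,
the CP factorization is unique, and the minimal CP factorization is unique.

Our main results, Theorems \ref{thm:unique} and \ref{thm:minimal}, contain this theorem
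and improve it in two ways. The first is the class of graphs. We characterize
uniqueness of the CP factorization whenever the graph has no induced diamond and no
$K_5$. Such a graph may contain any number of triangles and $K_4$'s. The comparison
matrix is replaced by a matrix $L(A)$, computed directly from the entries of $A$.
Singularity is replaced by the existence of a positive null vector that satisfies
polygon inequalities, one set for each maximal clique with at least three vertices.
The second improvement is an exact count. If no edge lies in two triangles, the number
of minimal CP factorizations is either the continuum or a power of $2$, and we read it
off from $L(A)$. This adds to \cite{Shaked2020} even for triangle free graphs. There a
nonsingular $M(A)$ was shown to give at least two minimal CP factorizations. We show
that if the graph has $m\ge n$ edges, they form a sphere of dimension $m-n$.

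In the presence of triangles, a unique minimal CP factorization need not be the only
CP factorization. We determine exactly which graphs support such an example. We also
find such examples in the interior of $\cp_n$ for every $n\ge6$, which answers
\cite[Question 3.1]{Shaked2020}.

Section \ref{sec:notation} fixes the terminology and lists the results we quote.
Section \ref{sec:initial} contains some tools, among them a necessary condition for
uniqueness that holds for every graph. The main results are proved in Section
\ref{sec:main}. Section \ref{sec:minimal} deals with matrices whose minimal CP
factorization is unique.

\section{Notation and terminology}\label{sec:notation}
We mostly follow \cite{Shaked2020}. Inequalities between vectors or matrices are
entrywise, and so are the words \emph{positive} and \emph{nonnegative}. The standard
basis vectors are $\vc e_i$, their sum is $\vc e$, and $E_{ii}=\sqi ei$. We write
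$\supp\vc x=\{i\mid x_i\neq0\}$, $\Diag(\vc d)$ for the diagonal matrix with diagonal
$\vc d$, $A[\sigma]$ for the principal submatrix on $\sigma$, and $\rho$ for the
spectral radius. The sphere of dimension $k$ is $\Sph^k$, with $\Sph^{-1}=\emptyset$.

A CP factorization with columns $\vc b_k$ is the same thing as a \emph{CP
representation} $A=\sum_k\sqi bk$. When counting, we require the columns to be nonzero
and pairwise linearly independent, and we ignore their order. Any sum of matrices
$\sq x$ with $\vc x\ge\vc 0$ is brought to this form by merging proportional terms. In
particular, if $\vc x\ge\vc 0$ is nonzero and $A-\sq x\in\cp_n$, then a multiple of
$\vc x$ is a column in some CP factorization of $A$. The set of minimal CP
factorizations is given the quotient topology of $n\times\cpr A$ matrices modulo column
permutations. A (minimal) CP representation of a direct sum consists of one (minimal)
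CP representation for each summand, so it is enough to consider irreducible matrices.

The graph $G(A)$ of a symmetric $A$ has an edge $\{i,j\}$ for each nonzero $a_{ij}$,
$i\ne j$. The least number of cliques covering the edges of a graph $G$ is $\cc(G)$.
The \emph{diamond} is $K_4$ with one edge removed, and $G$ is \emph{diamond free} if
it has no induced diamond. Equivalently, each edge of $G$ lies in exactly one maximal
clique. A graph is diamond free and contains no $K_4$ if and only if none of its edges
lies in two triangles. A \emph{unicyclic} graph is a connected graph with as many edges
as vertices. A single vertex counts as a tree.

The \emph{comparison matrix} $M(A)$ of a nonnegative $A$ is obtained by negating its
off-diagonal entries. We use the Perron--Frobenius theorem freely. It implies that a
singular irreducible positive semidefinite matrix with nonpositive off-diagonal
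entries has a positive null vector. We also use two classical theorems.

\begin{theorem}[\cite{MM1962}]\label{thm:MM}
A nonnegative positive semidefinite matrix of order $n\le4$ is completely positive, and
its cp-rank is at most $n$.
\end{theorem}

\begin{theorem}[\cite{DJL1994}]\label{thm:DJL}
Let $A$ be symmetric and nonnegative. If $M(A)$ is positive semidefinite, then $A$ is
completely positive. The converse holds if $G(A)$ is triangle free.
\end{theorem}

\section{Initial results and balanced CP factorizations}\label{sec:initial}
We begin with some ways of producing many factorizations. Part (b) below is
essentially \cite[Observation 3.1]{Shaked2020}.

\begin{observation}\label{ob:many}
\begin{enumerate}[{\rm(a)}]
\item A matrix with two different CP factorizations has a continuum of them.
\item Suppose that in a (minimal) CP factorization of $A$ the support of one column
contains the support of another. Then $A$ has a continuum of (minimal) CP
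factorizations.
\end{enumerate}
\end{observation}

\begin{proof}
For (a), take convex combinations of the two CP representations. For (b), let
$\supp\vc b_2\subseteq\supp\vc b_1$, and replace these two columns by
$\cos\theta\,\vc b_1-\sin\theta\,\vc b_2$ and $\sin\theta\,\vc b_1+\cos\theta\,\vc b_2$.
For small $\theta>0$ the new columns are nonnegative. They take a continuum of
directions, while each factorization contains only finitely many.
\end{proof}

\begin{lemma}\label{lem:small}
Let $C$ be an entrywise positive, positive semidefinite matrix of order $q$, where
$2\le q\le4$.
\begin{enumerate}[{\rm(a)}]
\item If $\rank C\ge2$, then $C-\sq x\in\cp_q$ for infinitely many pairwise linearly
independent vectors $\vc x\ge\vc 0$.
\item If $C$ is nonsingular, it has a continuum of minimal CP factorizations.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The column space of $C$ has dimension at least $2$ and contains a positive vector.
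It therefore contains infinitely many positive directions. For a short enough $\vc x$
in such a direction, $C-\sq x$ is nonnegative and positive semidefinite, and Theorem
\ref{thm:MM} applies.

(b) Let $S=I+\eps\sq e$. For small $\eps>0$ the matrix $S^{-1}CS^{-1}$ is positive and
positive definite, so it equals $BB^T$ with $B\ge0$ square and nonsingular. Then
$C=(SB)(SB)^T$ is a minimal CP factorization with $SB>0$. Apply Observation
\ref{ob:many}(b).
\end{proof}

For nonnegative vectors $\vc v$ and $\vc b$, we say that $\vc v$ \emph{balances}
$\vc b$ if
\begin{equation}\label{eq:bal}
v_ib_i\le\sum_{j\ne i}v_jb_j\qquad\text{for every } i.
\end{equation}
If $\supp\vc b=\{i,j\}$, this means that $v_ib_i=v_jb_j$. A CP factorization is
\emph{balanced} if one positive vector balances all of its columns.

For a single vector, these polygon inequalities are classical. They appear in
Ledermann's work on minimum trace factor analysis \cite{Ledermann1940}, and the term
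``balanced'' is taken from Delorme and Poljak \cite{DP1993}; see
\cite[Section 3.2]{SCPW2012}. Part (a) of the next lemma is a rescaled form of that
result. Part (b) is the converse, with complete positivity in place of positive
semidefiniteness.

\begin{lemma}\label{lem:polygon}
Let $\vc b,\vc v\in\R^n$ be nonnegative.
\begin{enumerate}[{\rm(a)}]
\item Suppose $\vc v$ is positive and balances $\vc b$. If $\sq b+\Diag(\vc d)$ is
positive semidefinite, then $\sum_iv_i^2d_i\ge0$, with equality only for
$\vc d=\vc 0$.
\item If $\vc v$ does not balance $\vc b$, then there is a vector $\vc d$ with
$\supp\vc d\subseteq\supp\vc b$ such that $\sq b+\Diag(\vc d)\in\cp_n$ and
$\sum_iv_i^2d_i<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:bal}, the numbers $v_ib_i$ are the side lengths of a closed, possibly
degenerate, plane polygon. So there is $\vc z\in\mathbb C^n$ with $|z_i|=v_i$ for all
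$i$ and $\vc b^T\vc z=0$. For $S=\sq b+\Diag(\vc d)$ we get
$0\le\vc z^*S\vc z=\sum_iv_i^2d_i$. If equality holds, then
$\vc 0=S\vc z=\Diag(\vc d)\vc z$, and hence $\vc d=\vc 0$.

(b) By a diagonal scaling we may assume that the nonzero entries of $\vc b$ equal $1$.
(On $\supp\vc b$ this replaces $v_i$ by $v_ib_i$ and $d_i$ by $d_i/b_i^2$.) Suppose
\eqref{eq:bal} fails for $i=1$, and let $\tau=\supp\vc b\setminus\{1\}$. If
$\tau=\emptyset$, take $\vc d=-\vc e_1$. Otherwise, since $v_1>\sum_{j\in\tau}v_j$, we
can choose numbers $p_j>v_j/v_1$, $j\in\tau$, whose sum is $1$. For $0<s<1$,
\[
(\vc b-s\vc e_1)(\vc b-s\vc e_1)^T+\sum_{j\in\tau}\frac{s}{p_j}
(p_j\vc e_1+\vc e_j)(p_j\vc e_1+\vc e_j)^T=\sq b+\Diag(\vc d),
\]
where $d_1=s^2-s$, $d_j=s/p_j$ for $j\in\tau$, and the other entries of $\vc d$ are
zero. The left hand side is completely positive, and
\[
\sum_iv_i^2d_i=s\Big(\sum_{j\in\tau}\frac{v_j^2}{p_j}-(1-s)v_1^2\Big).
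\]
This is negative for small $s$, because
$\sum_{j\in\tau}v_j^2/p_j<\sum_{j\in\tau}p_jv_1^2=v_1^2$.
\end{proof}

We now pass from one column to a whole factorization, with no restriction on the graph.

\begin{theorem}\label{thm:necessary}
If $A$ has a CP representation that is not balanced, then $A-\delta E_{ii}\in\cp_n$
for some $i$ and some $\delta>0$. Consequently, if an irreducible matrix of order
$n\ge2$ has a unique CP factorization, then this factorization is balanced.
\end{theorem}

\begin{proof}
Suppose $A=\sum_k\sqi bk$ is not balanced. The nonnegative vectors that balance every
$\vc b_k$ form a convex cone. Let $\vc u$ be an element of maximal support in this
cone, possibly $\vc u=\vc 0$. Then $U=\{i\mid u_i=0\}$ is nonempty. Let
$K=\{k\mid\supp\vc b_k\subseteq U\}$.

We claim that no nonzero $\vc v\ge\vc 0$ supported in $U$ balances all the $\vc b_k$
with $k\in K$. Suppose $\vc v$ does, and consider $\vc u+\eps\vc v$ for small $\eps>0$.
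It balances $\vc b_k$ for $k\in K$, since $\vc u$ vanishes on $\supp\vc b_k$. Let
$k\notin K$, so that $\vc u^T\vc b_k>0$. For $i\notin U$, passing from $\vc u$ to
$\vc u+\eps\vc v$ keeps the left side of \eqref{eq:bal} and does not decrease the right
side. For $i\in U$, the left side is $O(\eps)$ and the right side is at least
$\vc u^T\vc b_k$. So $\vc u+\eps\vc v$ balances every $\vc b_k$, contrary to the choice
of $\vc u$. This proves the claim.

Let $\mathcal D\subseteq\R^U$ be the set of all sums $\sum_{k\in K}\vc d_k$ with
$\supp\vc d_k\subseteq\supp\vc b_k$ and $\sqi bk+\Diag(\vc d_k)\in\cp_n$. This set is
convex, and each $\vc d_k$ may be taken to be zero. Suppose $\mathcal D$ does not meet
the open negative orthant of $\R^U$. By separation there is a nonzero $\vc w\ge\vc 0$
in $\R^U$ with $\vc w^T\vc d\ge0$ for all $\vc d\in\mathcal D$. By Lemma
\ref{lem:polygon}(b), the vector with entries $\sqrt{w_i}$ then balances every
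$\vc b_k$ with $k\in K$, contradicting the claim.

Hence some $\vc d\in\mathcal D$ is negative on $U$. The matrix $A+\Diag(\vc d)$ is
completely positive, and therefore so is $A+d_iE_{ii}$ for each $i\in U$. This is the
first assertion.

It follows that some CP factorization of $A$ has a column with support $\{i\}$. If $A$
is irreducible and $n\ge2$, then $i$ lies in the support of another column as well. By
Observation \ref{ob:many}(b), the CP factorization of $A$ is not unique.
\end{proof}

\section{Completely positive matrices with a diamond free graph}\label{sec:main}
Let $A\in\cp_n$, $n\ge2$, be irreducible, and let $G=G(A)$ be diamond free. Denote the
set of maximal cliques of $G$ by $\Q$, so that $\cc(G)=|\Q|$. In any CP representation
of $A$ the supports are cliques. Assign each summand to one maximal clique that contains
its support, and let $A_Q$ be the sum of the summands assigned to $Q$. Since an edge
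lies in only one maximal clique,
\begin{equation}\label{eq:group}
A=\sum_{Q\in\Q}A_Q,\qquad (A_Q)_{ij}=a_{ij}\quad\text{for distinct } i,j\in Q.
\end{equation}
In particular, $A_Q[Q]$ is entrywise positive. Thus $\cpr A\ge\cc(G)$, and the CP
representations with $\cc(G)$ summands are exactly those of the form
\[
A=\sum_{Q\in\Q}\sqi bQ,\qquad \supp\vc b_Q=Q.
\]
We call them \emph{clique representations}.

Call $A$ \emph{consistent} if for every $Q\in\Q$ with $|Q|\ge3$ there is a nonnegative
vector $\vc b_Q$ with support $Q$ such that $(\vc b_Q)_i(\vc b_Q)_j=a_{ij}$ for
distinct $i,j\in Q$. Such a vector is unique, since
\begin{equation}\label{eq:bQ}
(\vc b_Q)_i^2=\frac{a_{ij}a_{ik}}{a_{jk}}\qquad\text{for distinct } i,j,k\in Q.
\end{equation}
It always exists when $Q$ is a triangle. For $Q=\{i,j,k,l\}$ it exists if and only if
$a_{ij}a_{kl}=a_{ik}a_{jl}=a_{il}a_{jk}$. For a consistent $A$, let
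\[
R(A)=A-\sum_{Q\in\Q,\ |Q|\ge3}\sqi bQ,
\]
and let $L(A)$ be obtained from $R(A)$ by negating the off-diagonal entries. The
diagonal is kept as it is, even if it has negative entries.

The graph of $L(A)$ is the spanning subgraph $\Gamma$ of $G$ formed by the edges that
lie in no triangle. Let $\Gamma_1,\dots,\Gamma_c$ be the components of $\Gamma$,
isolated vertices included. Let $\Gamma_k$ have $n_k$ vertices and $m_k$ edges, and let
$L_k$ be the corresponding diagonal block of $L(A)$.

\begin{theorem}\label{thm:unique}
Let $A$ be an irreducible completely positive matrix of order $n\ge2$ whose graph $G$
is diamond free. Then the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $A$ is consistent, and $L(A)$ has a positive null vector that balances
$\vc b_Q$ for every maximal clique $Q$ with $|Q|\ge3$.
\item[{\rm(b)}] $A$ has a unique CP factorization, and $\cpr A=\cc(G)$.
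\end{enumerate}
If $G$ contains no $K_5$, they are also equivalent to
\begin{enumerate}
\item[{\rm(c)}] $A$ has a unique CP factorization.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:minimal}
Let $A$ be an irreducible completely positive matrix of order $n\ge2$ whose graph $G$
is diamond free.
\begin{enumerate}[{\rm(a)}]
\item We have $\cpr A=\cc(G)$ if and only if $A$ is consistent, $L(A)$ is positive
semidefinite, and $L_k$ is singular whenever $\Gamma_k$ is a tree. In that case the
space of minimal CP factorizations of $A$ is homeomorphic to
\[
\prod_{k:\ \det L_k\ne0}\Sph^{\,m_k-n_k},
\]
where an empty product is a point.
\item If $\cpr A>\cc(G)$ and $G$ contains no $K_4$, then $A$ has a continuum of minimal
CP factorizations.
\end{enumerate}
\end{theorem}

\begin{remark}
If $G$ is triangle free, then $A$ is consistent, $\Gamma=G$, and $L(A)=M(A)$ is
positive semidefinite by Theorem \ref{thm:DJL}. Condition (a) of Theorem
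\ref{thm:unique} then says that $M(A)$ is singular. So the two theorems together
contain \cite[Theorem 4.1]{Shaked2020}.

For a triangle $Q=\{i,j,k\}$, the vector $\vc v$ balances $\vc b_Q$ if and only if
\[
\frac{v_i}{a_{jk}},\qquad \frac{v_j}{a_{ik}},\qquad \frac{v_k}{a_{ij}}
\]
satisfy the triangle inequalities. In general, if $A$ is rational, then by
\eqref{eq:bQ} so are $L(A)$ and the ratios of the nonzero entries of each $\vc b_Q$,
$|Q|\ge3$. Each maximal clique consists of an edge and its common neighbors. Hence
condition (a) of Theorem \ref{thm:unique} can be decided in polynomial time by linear
programming, without knowing a factorization of $A$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
We first show that (a) holds if and only if $A$ has a balanced clique representation.
Both statements imply that $A$ is consistent, so assume this. Fix $\vc v>\vc 0$. For an
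edge $\{i,j\}$ of $\Gamma$, there is exactly one nonnegative $\vc b$ with support
$\{i,j\}$ and $b_ib_j=a_{ij}$ that $\vc v$ balances. It is given by
$b_i^2=a_{ij}v_j/v_i$ and $b_j^2=a_{ij}v_i/v_j$. The corresponding matrices $\sq b$ add
up to $R(A)$ if and only if
\[
R(A)_{ii}=\sum_{j:\ \{i,j\}\in E(\Gamma)}a_{ij}v_j/v_i\qquad\text{for every } i,
\]
that is, if and only if $L(A)\vc v=\vc 0$. This proves the assertion.

(a)~$\Rightarrow$~(b): Let $A=\sum_Q\sqi bQ$ be a clique representation balanced by
$\vc v>\vc 0$. Take any CP representation of $A$ and group it as in \eqref{eq:group}.
Then $A_Q=\sqi bQ+\Diag(\vc d_Q)$, where $\sum_Q\vc d_Q=\vc 0$. By Lemma
\ref{lem:polygon}(a), each of the numbers $\sum_iv_i^2(\vc d_Q)_i$ is nonnegative.
They add up to zero, so they all vanish, and the same lemma gives $\vc d_Q=\vc 0$ for
every $Q$. Thus $A_Q=\sqi bQ$. Every column assigned to $Q$ is therefore a multiple of
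$\vc b_Q$, and the two representations coincide.

(b)~$\Rightarrow$~(a): The unique CP representation has $\cc(G)$ summands, so it is a
clique representation. It is balanced by Theorem \ref{thm:necessary}.

Clearly (b) implies (c). Suppose now that $G$ contains no $K_5$ and that (c) holds.
Group the unique CP representation as in \eqref{eq:group}. Each $A_Q[Q]$ is a positive
matrix of order at most $4$. If one of them had rank at least $2$, then by Lemma
\ref{lem:small}(a) infinitely many directions would occur as columns of CP
factorizations of $A$. Hence every $A_Q$ has rank $1$, and $\cpr A=\cc(G)$.
\end{proof}

For Theorem \ref{thm:minimal} we need to describe all the representations of $R(A)$
with one summand for each edge. Let $R$ be a symmetric matrix with nonnegative
off-diagonal entries. In such a representation of $R$, the vector supported by the edge
$\{i,j\}$ has the form
\[
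\sqrt{r_{ij}}\,\big(e^{t_{ij}/2}\vc e_i+e^{t_{ji}/2}\vc e_j\big),\qquad
t_{ji}=-t_{ij}\in\R.
\]
These representations are therefore parametrized by the set $\T(R)$ of families
$t=(t_{ij})$, with $t_{ji}=-t_{ij}$ on each edge, that satisfy
\begin{equation}\label{eq:T}
\sum_{j:\ \{i,j\}\in E(G(R))}r_{ij}e^{t_{ij}}=r_{ii}\qquad\text{for every } i.
\end{equation}
The set $\T(R)$ is compact, since \eqref{eq:T} bounds both $t_{ij}$ and $t_{ji}$ from
above. The first two cases of the next lemma follow the arguments of \cite{BS1998} and
\cite{Shaked2020}. The third uses Kingman's theorem \cite{Kingman1961} on the
log-convexity of the spectral radius, whose short proof we include.

\begin{lemma}\label{lem:sphere}
Let $R$ be as above, and let $G(R)$ be connected, with $p$ vertices and $m$ edges. Let
$L$ be obtained from $R$ by negating the off-diagonal entries. Then $\T(R)$ is empty if
$L$ is not positive semidefinite, is a single point if $L$ is positive semidefinite and
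singular, and is homeomorphic to $\Sph^{m-p}$ if $L$ is positive definite.
\end{lemma}

\begin{proof}
For $p=1$, \eqref{eq:T} reads $0=r_{11}$, and the statement holds. Let $p\ge2$. If
$t\in\T(R)$, then
\[
L=\sum_{\{i,j\}\in E(G(R))}r_{ij}\,\sqi f{ij},\qquad\text{where }
\vc f_{ij}=e^{t_{ij}/2}\vc e_i-e^{t_{ji}/2}\vc e_j,
\]
so $L$ is positive semidefinite. If $L$ is positive semidefinite and singular, let
$\vc v$ be a positive null vector. For $t\in\T(R)$, every $\vc f_{ij}$ is orthogonal to
$\vc v$, which gives $e^{t_{ij}}=v_j/v_i$. Conversely, this $t$ satisfies \eqref{eq:T}.

Now let $L$ be positive definite. Let $P(t)$ be the irreducible nonnegative matrix
whose $(i,j)$ entry is $r_{ij}e^{t_{ij}}/r_{ii}$ if $\{i,j\}$ is an edge, and $0$
otherwise. Then \eqref{eq:T} says that $P(t)\vc e=\vc e$. Fix a spanning tree of
$G(R)$, and let $W$ be the space of antisymmetric families that vanish on its edges.
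Then $\dim W=m-p+1$, and each $t$ can be written uniquely as
\[
t_{ij}=s_{ij}+\theta_j-\theta_i,\qquad s\in W,\quad \theta\in\R^p,\quad\theta_1=0.
\]
With $x_i=e^{\theta_i}$, the equation $P(t)\vc e=\vc e$ becomes $P(s)\vc x=\vc x$. By
the Perron--Frobenius theorem, it has a positive solution with $x_1=1$ if and only if
$\rho(P(s))=1$, and the solution is then unique. Put $g(s)=\log\rho(P(s))$. The map
$t\mapsto s$ is thus a continuous bijection from the compact set $\T(R)$ onto
$\{s\in W\mid g(s)=0\}$, and hence a homeomorphism. We establish three properties of
$g$.

First, $g(0)<0$. Indeed, $P(0)=I-D^{-1}L$, where $D$ is the diagonal part of $L$, and
the eigenvalues of $D^{-1}L$ are positive. So the Perron root of $P(0)$ is less than
$1$.

Second, $g$ is convex. Let $\vc x$ and $\vc y$ be positive Perron vectors of $P(s)$ and
$P(s')$, let $0<\lambda<1$, and put $z_i=x_i^\lambda y_i^{1-\lambda}$. By H\"older's
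inequality,
\[
P(\lambda s+(1-\lambda)s')\,\vc z\le\rho(P(s))^\lambda\rho(P(s'))^{1-\lambda}\,\vc z.
\]
As $\vc z>\vc 0$, the scalar on the right bounds the spectral radius of the matrix on
the left.

Third, $g(s)\to\infty$ as $\|s\|\to\infty$ in $W$. An edge $\{i,j\}$ outside the tree
closes a cycle with it, of length $\ell$ say. Traversing this cycle in the appropriate
direction gives
\[
\rho(P(s))^\ell\ge\big(P(s)^\ell\big)_{ii}\ge\gamma e^{|s_{ij}|},
\]
where $\gamma>0$ does not depend on $s$.

If $W=\{0\}$, then $g$ has no zero, and $\T(R)=\emptyset=\Sph^{-1}$. Otherwise
$\{g\le0\}$ is a compact convex subset of $W$ with $0$ in its interior, and $g$ has
exactly one zero on each ray from $0$. So $\{g=0\}$ is the boundary of this set, and is
homeomorphic to $\Sph^{m-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
(a) We have $\cpr A=\cc(G)$ if and only if $A$ has a clique representation, and in that
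case the minimal CP representations are the clique representations. If $A$ is not
consistent, there are none. Suppose it is consistent. The columns of a clique
representation are labeled by their supports. Those with $|Q|\ge3$ are fixed by
\eqref{eq:bQ}, and the others form a representation of $R(A)$ with one summand for each
edge of $\Gamma$. So the space of clique representations is homeomorphic to
$\prod_k\T(R_k)$, where $R_k$ is the block of $R(A)$ on $\Gamma_k$. Both assertions now
follow from Lemma \ref{lem:sphere}, since $m_k-n_k=-1$ exactly when $\Gamma_k$ is a
tree.

(b) Group a minimal CP representation as in \eqref{eq:group}. Some clique $Q$ receives
at least two summands. If the support of one of them contains that of another, apply
Observation \ref{ob:many}(b). Otherwise these supports are pairwise incomparable proper
subsets of $Q$ that cover its edges. Since $|Q|\le3$, the clique $Q$ is a triangle and
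the supports are its three edges. The determinant of the three vectors, restricted to
$Q$, is up to sign a sum of two positive terms. Thus $A_Q[Q]$ is positive and
nonsingular. By Lemma \ref{lem:small}(b), these three summands can be replaced by a
continuum of other triples, and this gives a continuum of minimal CP representations of
$A$.
\end{proof}

A sphere $\Sph^k$ with $k\ge0$ has two points if $k=0$, and a continuum otherwise.
Theorem \ref{thm:minimal} therefore gives the following counts.

\begin{corollary}\label{cor:count}
Let $A\in\cp_n$, $n\ge2$, be irreducible, and suppose that no edge of $G(A)$ lies in
two triangles. If $L(A)$ is positive semidefinite, and $\Gamma_k$ is unicyclic for each
nonsingular block $L_k$, then $A$ has exactly $2^h$ minimal CP factorizations, where
$h$ is the number of nonsingular blocks. In all other cases it has a continuum of them.
\end{corollary}

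\begin{corollary}\label{cor:trianglefree}
Let $A\in\cp_n$, $n\ge2$, be irreducible, and let $G(A)$ be triangle free with $m$
edges. If $M(A)$ is singular, then $A$ has one minimal CP factorization. If $M(A)$ is
nonsingular, then $A$ has exactly two when $m=n$, and a continuum when $m\ne n$; for
$m\ge n$ they form a space homeomorphic to $\Sph^{m-n}$.
\end{corollary}

The next example shows that the inequalities in Theorem \ref{thm:unique}(a) are needed.

\begin{example}\label{ex:tree}
Let $F$ be a tree with three vertices $x,y,z$ at pairwise distances at least $3$. For
$\lambda>0$, let
\[
A=\sum_{\{i,j\}\in E(F)}(\vc e_i+\vc e_j)(\vc e_i+\vc e_j)^T+\sq b,\qquad
\vc b=\lambda\vc e_x+\vc e_y+\vc e_z.
\]
The only triangle of $G(A)$ is $\{x,y,z\}$. The matrix $L(A)$ is the Laplacian of $F$,
whose null space is spanned by $\vc e$. By Corollary \ref{cor:count}, $A$ has a unique
minimal CP factorization for every $\lambda$. By Theorem \ref{thm:unique} and
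Observation \ref{ob:many}(a), it has a unique CP factorization if $\lambda\le2$, and a
continuum of them if $\lambda>2$.
\end{example}

Neither assumption on the graph in Theorem \ref{thm:unique} can be dropped.

\begin{example}
With indices $0,1,\dots,4$ and the convention $\vc e_5=\vc e_1$, the two families
\[
\vc e_0+\vc e_i+2\vc e_{i+1}\quad(1\le i\le4)\qquad\text{and}\qquad
\vc e_0+2\vc e_i+\vc e_{i+1}\quad(1\le i\le4)
\]
are different CP factorizations of the same matrix. Its graph is the wheel on five
vertices, which has induced diamonds but no $K_4$. Both factorizations have one column
for each maximal clique, and both are balanced by $\vc e$. So in the presence of
diamonds a balanced clique representation need not be unique.

The graph $K_5$ is diamond free. The circulant with first row $(6,4,1,1,4)$ has this
graph, and it has a unique CP factorization, with five columns
\cite[Example 4.6]{Shaked2020}. It satisfies (c) but not (b).
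\end{example}

\section{Matrices with a unique minimal CP factorization}\label{sec:minimal}
For triangle free graphs, a unique minimal CP factorization is the only CP
factorization. By Example \ref{ex:tree}, a single triangle can destroy this property.
We now find the largest subgraph-closed class of graphs for which it holds.

\begin{theorem}\label{thm:class}
For a graph $G$ on $\{1,\dots,n\}$ the following are equivalent.
\begin{enumerate}[{\rm(a)}]
\item If $A\in\cp_n$ has a unique minimal CP factorization and $G(A)$ is a subgraph of
$G$, then $A$ has a unique CP factorization.
\item No edge of $G$ lies in two triangles, and no triangle $T$ of $G$ has all three of
its vertices in one component of $G-E(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(b)~$\Rightarrow$~(a): Property (b) passes to subgraphs, so we may assume that $A$ is
irreducible, $n\ge2$ and $G(A)=G$. By Corollary \ref{cor:count}, every $L_k$ is positive
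semidefinite and singular. Hence $L(A)$ has a positive null vector $\vc v$.

We adjust $\vc v$ one triangle at a time. Let $T=\{x,y,z\}$ be a triangle. By (b), one
of its vertices, say $x$, lies in a component $H$ of $G-E(T)$ that contains neither $y$
nor $z$. Multiply the entries of $\vc v$ on $H$ by a positive constant, chosen so that
\[
v_x(\vc b_T)_x=v_y(\vc b_T)_y+v_z(\vc b_T)_z.
\]
Now $\vc v$ balances $\vc b_T$. Each $\Gamma_k$, and each triangle other than $T$, is a
connected subgraph of $G-E(T)$, so it is contained in $H$ or disjoint from it.
Therefore $\vc v$ is still a null vector of $L(A)$, and the triangles treated earlier
remain balanced. Once all triangles have been treated, Theorem \ref{thm:unique} applies.

(a)~$\Rightarrow$~(b): Suppose that (b) fails. We give a counterexample to (a) on a
subset of the vertices, to be extended by zero rows and columns.

Assume first that two triangles share an edge, say $\{1,2,3\}$ and $\{1,2,4\}$. Let
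$\vc u=(2,0,1,0)^T$, $\vc w=(0,2,1,0)^T$, $\vc b=(1,1,0,1)^T$, and
\[
A=\sq u+\sq w+\sq b=
\begin{bmatrix}5&1&2&1\\1&5&2&1\\2&2&2&0\\1&1&0&1\end{bmatrix}.
\]
Then $\cpr A=\rank A=3$. Consider any minimal CP factorization of $A$. If only one
column had $3$ in its support, that column would contribute $a_{13}a_{23}/a_{33}=2$ to
the entry $a_{12}=1$. So at least two columns have $3$ in their support. Since
$a_{34}=0$, exactly one column has $4$ in its support, and the last row of $A$ shows
that it is $\vc b$. The nonzero block of $A-\sq b$ has a path as its graph, and its
comparison matrix has the null vector $(1,1,2)^T$. By Theorem \ref{thm:unique}, the
other two columns are $\vc u$ and $\vc w$. Thus the minimal CP factorization is unique.
But we also have
\[
A=\tfrac12\big(\sq u+\sq w+\sq x+\sq y\big)+\sq z,
\]
where $\vc x=(2,0,0,1)^T$, $\vc y=(0,2,0,1)^T$ and $\vc z=(1,1,1,0)^T$.

In the remaining case no two triangles share an edge, and the vertices of some triangle
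$T$ lie in one component of $G-E(T)$. Let $F$ be a spanning tree of that component. Two
vertices of $T$ are not adjacent in $F$. They have no common neighbor in $F$ either,
since that would give a second triangle on an edge of $T$. So Example \ref{ex:tree}
with $\lambda=3$ is a counterexample.
\end{proof}

For $n\ge2$, each interior point of $\cp_n$ has infinitely many CP factorizations
\cite{Shaked2020}. Question 3.1 of that paper asks whether an interior point can have
just one, or finitely many, minimal CP factorizations. We construct such a point by
perturbing a matrix that has exactly two. The perturbation is chosen so that one of the
two disappears and the other stays isolated. The last step of the proof is an
infinitesimal rigidity argument, in the spirit of Krone and Kubjas \cite{KK2021}.

\begin{theorem}\label{thm:interior}
For every $n\ge6$, some matrix in the interior of $\cp_n$ has a unique minimal CP
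factorization. For $2\le n\le4$, every matrix in the interior of $\cp_n$ has a continuum
of minimal CP factorizations.
\end{theorem}

\begin{proof}
Interior points of $\cp_n$ are positive and nonsingular, so the second statement
follows from Lemma \ref{lem:small}(b).

Let $n\ge6$. Index rows and columns by $\Z_6\cup\Omega$, where $\Z_6=\{0,\dots,5\}$ with
addition modulo $6$, and $|\Omega|=n-6$. Below, $j$ ranges over $\Z_6$, and $p,q$ range
over $\Omega$. Let $B_0$ be the $n\times n$ matrix with columns
\[
\vc b_j=2\vc e_j+\vc e_{j+1},\qquad \vc b_p=\vc e_0+\vc e_p.
\]
Let $B_0'$ be obtained from $B_0$ by replacing each $\vc b_j$ with
$\vc b_j'=\vc e_j+2\vc e_{j+1}$. Then $B_0B_0^T=B_0'B_0'^T$; call this matrix $A_0$.
Its graph is a $6$-cycle with $n-6$ pendant edges, so $\cpr A_0=n$. By Theorem
\ref{thm:DJL} and Corollary \ref{cor:trianglefree}, $M(A_0)$ is positive definite, and
$B_0$ and $B_0'$ give the only minimal CP factorizations of $A_0$.

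Define
\[
\sigma_j=\begin{cases}\{j,j+1,j+3\}\cup\Omega,& j=1,2,\\
\{j,j+1,j+3\},& j=0,3,4,5,\end{cases}\qquad\qquad \sigma_p=\{0,p\}.
\]
For $\eps>0$, obtain $B(\eps)$ from $B_0$ by changing the zero entries in the positions
$(i,k)$ with $i\in\sigma_k$: the entry in row $3$ and column $0$ becomes $\eps$, and the
others become $\eps^2$. Thus column $k$ of $B(\eps)$ has support $\sigma_k$, and
\begin{equation}\label{eq:Aeps}
A(\eps):=B(\eps)B(\eps)^T=A_0+\eps\big(\vc b_0\vc e_3^T+\vc e_3\vc b_0^T\big)+O(\eps^2).
\end{equation}
Every pair of indices lies in some $\sigma_k$, so $A(\eps)>0$. For small $\eps$, the
matrix $M(A(\eps))$ is positive definite. Both properties hold in a neighborhood of
$A(\eps)$, so by Theorem \ref{thm:DJL} this matrix lies in the interior of $\cp_n$. In
particular it is nonsingular, and $\cpr A(\eps)=n$.

We claim that for all small $\eps>0$, the only minimal CP factorization of $A(\eps)$ is
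the one given by $B(\eps)$. If not, there are $\eps_r\to0$ and nonnegative $n\times n$
matrices $C_r$ with $C_rC_r^T=A(\eps_r)$, where $C_r$ is not a column permutation of
$B(\eps_r)$. The $C_r$ are bounded, and each of their limit points is a minimal CP
factor of $A_0$. After passing to a subsequence and permuting columns, we have
$C_r\to B_0'$ or $C_r\to B_0$.

\smallskip
\emph{Case 1: $C_r\to B_0'$.} For large $r$, a column $\vc x$ of $C_r$ satisfies the
inequality listed below its index:
\[
\begin{array}{c|c|c|c|c}
0,\ 1&2&3,\ 4&5&p\\ \hline
x_0\le x_1&x_3\le3x_2&x_3\le x_4&x_0\le3x_5&x_0\le3x_p
\end{array}
\]
Hence every column satisfies
$x_0x_3\le x_1x_3+3\big(x_0x_2+x_0x_4+x_3x_5+\sum_px_3x_p\big)$. Summing over the
columns, we find that the entries of $A(\eps_r)$ satisfy
\[
a_{03}\le a_{13}+3\Big(a_{02}+a_{04}+a_{35}+\sum_pa_{3p}\Big).
\]
By \eqref{eq:Aeps} this says that $2\eps_r\le\eps_r+O(\eps_r^2)$, which is false for
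large $r$.

\smallskip
\emph{Case 2: $C_r\to B_0$.} Put $Z_r=C_r-B(\eps_r)\ne0$. Then
$Z_rC_r^T+B(\eps_r)Z_r^T=0$. Along a subsequence, $Z_r/\|Z_r\|$ tends to a matrix
$Z\ne0$ such that
\begin{equation}\label{eq:flex}
N:=ZB_0^T+B_0Z^T=0,\qquad z_{ik}\ge0\ \text{ whenever } i\notin\sigma_k.
\end{equation}
Define a symmetric matrix $Y$ as follows. For $i,j\in\Z_6$, let $y_{ij}=4$ if
$i-j=\pm2$, let $y_{ij}=-2$ if $i-j=3$, and let $y_{ij}=0$ otherwise. Further, let
\[
(y_{p0},\dots,y_{p5})=(0,1,-2,4,1,1),\qquad y_{pp}=0,\qquad y_{pq}=1\quad(p\ne q).
\]
The entries of $YB_0$ are as follows.
\begin{itemize}
\item In rows $j,j+1,\dots,j+5$, the vector $Y\vc b_j$ has entries $0,0,8,0,6,4$.
\item In row $p$, the vectors $Y\vc b_0,\dots,Y\vc b_5$ have entries $1,0,0,9,3,2$.
\item The vector $Y\vc b_p$ has entries $0,1,2,2,5,1$ in rows $0,\dots,5$, the entry $0$
in row $p$, and the entry $1$ in each row $q\ne p$.
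\end{itemize}
So $(YB_0)_{ik}$ is zero for $i\in\sigma_k$ and positive for $i\notin\sigma_k$. Since
\[
0=\trace(YN)=2\sum_{i,k}(YB_0)_{ik}z_{ik},
\]
it follows from \eqref{eq:flex} that column $k$ of $Z$ is supported in $\sigma_k$.

Among the sets $\sigma_k$, the pair $\{j+1,j+3\}$ lies only in $\sigma_j$, the pair
$\{1,p\}$ only in $\sigma_1$, and the pair $\{3,p\}$ only in $\sigma_2$. The
corresponding entries of $N$ are $z_{j+3,j}$, $2z_{p1}$ and $z_{p2}$, so these numbers
vanish. Thus $Z$ is zero wherever $B_0$ is. Next, $N_{pp}=2z_{pp}$ and
$N_{0p}=z_{0p}+z_{pp}$, so column $p$ of $Z$ is zero. Finally,
\[
0=N_{j,j+1}=z_{jj}+2z_{j+1,j},\qquad 0=N_{jj}=4z_{jj}+2z_{j,j-1}.
\]
Hence $z_{j,j-1}=4z_{j+1,j}$ for all $j$. Going once around the cycle gives
$z_{j+1,j}=0$, and then $z_{jj}=0$. So $Z=0$, a contradiction.
\end{proof}

Our argument does not cover order $5$. The factorizations of interior points of $\cp_5$
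are discussed, partly on the basis of numerical experiments, in \cite{PS2021}.

\begin{question}
Does some matrix in the interior of $\cp_5$ have only finitely many minimal CP
factorizations?
\end{question}

\end{document}
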